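\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Lower bounds for policy iteration]{Policy iteration for nonconvex viscous
Hamilton--Jacobi equations: lower bounds for degenerate diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
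We study policy iteration (PI) for the discrete space-time scheme of Guo, Tran, and
Zhang, with a bounded, diagonal, Lipschitz diffusion and artificial viscosity $\nu_h$.
Their bound $C_h2^{-n}$ on the squared error is uniform in the mesh if the diffusion is
uniformly elliptic. We prove the converse, provided that sufficiently large drifts are
permitted. For every other diffusion, the logarithm of the best constant is at least of
order $\nu_h^{-1/2}$, which is sharp, and it is exactly of order $\nu_h^{-1}$ if the
diffusion is independent of time. If, in the initial value problem, the diffusion
degenerates at one point and is elliptic at a later point, then a single game and a
single initial policy give an error of order one at a step $n\gtrsim\nu_h^{-1/2}$, for
all small $\nu_h$. These lower bounds can fail for small drifts, and the last one can
fail for games with only one player.
\end{abstract}

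\maketitle

\section{Introduction}

\subsection{Settings}
Let $T>0$. We are concerned with the number of steps that policy iteration (PI) needs
for the equation
\begin{equation}\label{hj}
\begin{cases}
\partial_tv=\frac12\sum_{i=1}^d\sigma_i(t,x)^2\,\partial_{x_i}^2v+H(t,x,\nabla v)
 &\text{in }(0,T)\times\R^d,\\
v(0,\cdot)=g&\text{on }\R^d.
\end{cases}
\end{equation}
The Hamiltonian comes from a zero-sum game:
\[
H(t,x,p)=\max_{b\in B}\min_{a\in A}L(t,x,p)(a,b),\qquad
L(t,x,p)(a,b)=c(t,x,a,b)+p\cdot f(t,x,a,b).
\]
This is the problem of Guo, Tran, and Zhang \cite{GTZ} with time reversed. The diffusion
$\sigma=\diag(\sigma_1,\dots,\sigma_d)$ is given, and we assume throughout that, for some
$\Lambda\geq1$,
\begin{equation}\label{sig}
|\sigma_i|\leq\Lambda,\qquad
|\sigma_i(t,x)-\sigma_i(s,y)|\leq\Lambda(|t-s|+|x-y|).
\end{equation}
Its ellipticity at a point is
\[
\lambda(t,x):=\min_{1\leq i\leq d}\sigma_i(t,x)^2.
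\]
For $F>0$, let $\cG_F$ be the class of games $(A,B,c,f,g)$ such that $A,B$ are compact,
$c,f,g$ are continuous and $1$-Lipschitz in $(t,x)$, and
\[
|f|\leq F,\qquad |c|\leq1,\qquad |g|\leq1.
\]

The constant in the convergence theorem of \cite{GTZ} depends on $\sigma$ through
$\inf\lambda$. Thus it does not distinguish $\sigma=0$ from a diffusion with one
isolated zero, or from the hypoelliptic diffusion $\diag(1,\sin x_1)$. One might hope
that a small degeneracy set does little harm. We find out how much can be gained.

\subsection{Discrete space-time schemes}
The grid is $\{0,\tau,\dots,T\}\times h\mathbb Z^d$, where $\tau,h\in(0,1)$ and
$T/\tau\in\mathbb N$. We always assume that the steps and the artificial viscosity
$\nu_h$ satisfy
\begin{equation}\label{mesh}
Fh\leq\nu_h\leq1,\qquad 2d(\Lambda^2+1)\tau\leq h^2.
\end{equation}
The usual choice is $\nu_h=Fh$. For fixed $F$ and small $h$, \eqref{mesh} implies the
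mesh conditions of \cite[Theorem 1.1]{GTZ}. Write $\Sigma_i^h:=\sigma_i^2+\nu_h$ and
$\lambda^h:=\lambda+\nu_h$. Let $\nabla^h$ be the centered difference gradient, let
$\Delta_i^h$ be the centered second difference in $x_i$, and set
\[
\cL u(t,x):=\frac{u(t+\tau,x)-u(t,x)}{\tau}
-\frac12\sum_{i=1}^d\Sigma_i^h(t,x)\Delta_i^hu(t,x).
\]
The discrete solution $V$ and the iterates $V_n$ are defined by
\[
\cL V=H(t,x,\nabla^hV),\qquad \cL V_n=c_n+f_n\cdot\nabla^hV_n,\qquad
V(0,\cdot)=V_n(0,\cdot)=g,
\]
where $c_n,f_n$ are the values of $c,f$ at the policy $(\alpha_n,\beta_n)(t,x)$. The
initial policy $(\alpha_0,\beta_0)$ is an arbitrary map into $A\times B$; see
Remark~\ref{R.lip} for Lipschitz ones. The update, with $p=\nabla^hV_n(t,x)$, is
\begin{equation}\label{upd}
\begin{gathered}
\alpha_{n+1,b}\in\argmin_{a\in A}L(t,x,p)(a,b),\qquad
\beta_{n+1}\in\argmax_{b\in B}L(t,x,p)(\alpha_{n+1,b},b),\\
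\alpha_{n+1}=\alpha_{n+1,\beta_{n+1}}.
\end{gathered}
\end{equation}

We write $\|\cdot\|$ for the supremum norm on the grid, or on one time level. Given
$\sigma$, $F$, and the mesh, let $C_h^*$ be the least constant such that
\[
\|V_n-V\|^2\leq C_h^*\,2^{-n}\qquad\text{for all }n\geq1,
\]
for all games in $\cG_F$, all initial policies, and all selections in \eqref{upd}. By
\cite[Theorem 1.1]{GTZ}, $\log C_h^*\leq C/\inf\lambda^h$ for small $h$, with $C$
independent of the mesh.

\subsection{Main results}
Our first theorem bounds $\log C_h^*$ from both sides by time integrals of
$1/\lambda^h$. The main assertion is the lower bound.

\begin{theorem}\label{T.1}
There are $F_0,C\geq1$, depending only on $d$ and $\Lambda$, such that the following
holds if $F\geq F_0$ and \eqref{sig}, \eqref{mesh} are satisfied.
\begin{itemize}
\item[(a)] We have
\[
\log C_h^*\leq48F^2\int_0^T\frac{dt}{\inf_x\lambda^h(t,x)}+\log\big(C(1+T)\big).
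\]
\item[(b)] Let $\gamma:[0,T]\to\R^d$ be Lipschitz with $|\dot\gamma|\leq F/F_0$, and
suppose that
\[
N_\gamma:=F^2\int_0^T\frac{dt}{\lambda^h(t,\gamma(t))}\geq C.
\]
Then there are a game in $\cG_F$ with $|A|=2$, $|B|=3$, $g=0$, an initial policy, and
an integer $n\geq N_\gamma/C$ such that, for all selections in \eqref{upd},
\[
\|V_n-V\|\geq\frac1C\Big(\frac{\lambda^h(T,\gamma(T))}{F^2}\Big)^2,\qquad
\|V_0-V\|\leq C2^{-n}\|V_n-V\|.
\]
In particular, after enlarging $C$,
$\log C_h^*\geq N_\gamma/C-4\log(F^2/\nu_h)-C$.
\end{itemize}
\end{theorem}

Below, the constants in $\lesssim$ and $\asymp$ are independent of $h,\tau,\nu_h$.

\begin{corollary}\label{C.1}
Assume \eqref{sig} and \eqref{mesh}, fix $F\geq F_0$, and let $\nu_h\to0$.
\begin{itemize}
\item[(a)] $C_h^*$ stays bounded if and only if $\inf\lambda>0$. If $\inf\lambda=0$,
then $\log C_h^*\gtrsim\nu_h^{-1/2}$.
\item[(b)] If $\sigma$ is independent of $t$ and $\inf\lambda=0$, then
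$\log C_h^*\asymp\nu_h^{-1}$.
\item[(c)] If $\sigma=\min\{1,t+|x|\}^kI$ with a real $k\geq1$, then
$\log C_h^*\asymp\nu_h^{-1+1/(2k)}$.
\end{itemize}
\end{corollary}

\begin{remark}
By (b), the order of the exponent in \cite{GTZ} is optimal for \emph{every} degenerate
time-independent diffusion, once $F\geq F_0$. Hypoellipticity does not help. By (c), the
exponent can be improved for some time-dependent diffusions, and every power of
$1/\nu_h$ in $[1/2,1)$ occurs. By (a), there is nothing between a bounded constant and
the power $1/2$. We do not claim that the two bounds in Theorem~\ref{T.1} match for
every time-dependent $\sigma$.
\end{remark}

The game in Theorem~\ref{T.1} depends on $\nu_h$. In the next result all the data are
fixed, and the error is of order one.

\begin{theorem}\label{T.2}
Assume \eqref{sig}, and suppose that $\lambda(t_*,x_*)=0<\lambda(t^*,x^*)$ for two
points with $0\leq t_*<t^*\leq T$. For every sufficiently large $F$, there are a game in
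$\cG_F$ with $|A|=2$, $|B|=3$, $g=0$, an initial policy, and $\eps_0>0$ with the
following property. Whenever \eqref{mesh} holds and $\nu_h$ is small enough, there is
an integer
\[
n\geq\eps_0\,\nu_h^{-1/2}\qquad\text{such that}\qquad\|V_n-V\|\geq\eps_0
\]
for all selections in \eqref{upd}. If $\sigma$ is independent of $t$, the data can be
chosen so that this holds with $n\geq\eps_0\,\nu_h^{-1}|\log\nu_h|^{-2}$.
\end{theorem}

\begin{remark}
In the last statement, the logarithm can be removed if the game may depend on $\nu_h$.
Indeed, apply Theorem~\ref{T.1}(b) to a curve which rests at $x_*$ until time $T/2$ and
ends at $x^*$. An initial error of size at most $e^{-\kappa/\nu_h}$, with $\kappa>0$
fixed, then grows to order one at a step $n\gtrsim1/\nu_h$. So the exponential factor in
\cite{GTZ} reflects an actual instability. This cannot happen with one player, since the
error is then nonincreasing in $n$.
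\end{remark}

Both the size of the drift and the presence of two players matter.

\begin{proposition}\label{P.1}
Assume \eqref{sig} and \eqref{mesh}.
\begin{itemize}
\item[(a)] Let $d=4$, $x'=(x_1,x_2,x_3)$, and $\sigma=\diag(1,1,1,\min\{|x'|,1\})$. If
$F\leq1/30$ is fixed, then $C_h^*\lesssim\nu_h^{-1/4}$ for small $h$.
\item[(b)] Suppose that $\inf\{\lambda(t,x):t\geq r\}>0$ for each $r\in(0,T]$. Given
$F,\eps>0$, there are $n_0$ and $h_0>0$ such that $\|V_n-V\|\leq\eps$ for all
$n\geq n_0$, all $h\leq h_0$, all games in $\cG_F$ in which $A$ or $B$ is a single
point, and all initial policies.
\end{itemize}
\end{proposition}

For the diffusion in (a), $\log C_h^*$ is thus at most of order $|\log\nu_h|$ for small
$F$, and of order $1/\nu_h$ for large $F$. The diffusions in Corollary~\ref{C.1}(c)
satisfy the hypotheses of both (b) and Theorem~\ref{T.2}. For them, the number of steps
needed for a given accuracy is bounded as the mesh is refined if there is one player,
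and it can be unbounded if there are two.

Let us describe the closest earlier work. PI goes back to \cite{Howard}. Its exponential
convergence was proved in \cite{KSS} for control problems with uncontrolled,
non-degenerate diffusion. For deterministic control problems, a semi-discrete scheme was
treated in \cite{TTZ}, with a constant exponential in $1/h$. For the discounted problem,
the contraction factor in \cite{CK} also deteriorates as $h\to0$, while the experiments
there show much faster convergence. The nonconvex estimate is due to \cite{GTZ}. Global
geometric and local quadratic convergence for smooth nonconvex Hamiltonians and
non-degenerate diffusion were later obtained in \cite{GGKTZ}. All of these are upper
bounds. On the negative side, there are classical Markov decision processes in which PI
corrects one state per step (see, e.g., \cite{SR}). Also, the simultaneous update of
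\cite{PA} can cycle for discounted finite games \cite{vdW}. In such examples one is free
to design the transition probabilities. We know of no earlier lower bound for an
arbitrarily prescribed degenerate diffusion.

Our examples are also chains which advance by one link per step, but the signal has to
survive the given diffusion. We place a sequence of small space-time boxes, called
relays, along the curve $\gamma$. Each lasts for a time of order $\lambda^h/F^2$. When a
relay is on, its running cost creates a bump in $V_n$. The slope of the bump turns on
the next relay in the policy for $V_{n+1}$, and the new bump is larger by a fixed
factor. We cannot describe the iterates behind this front, but the gain makes them
irrelevant. At the scale of a relay the diffusion is nearly constant, although it may
be very anisotropic. The gradient estimate that we need is proved by a discrete
Bernstein argument in the manner of \cite{Krylov}. Theorem~\ref{T.1}(a) follows from the
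method of \cite{GTZ} with a variable weight, like those used for backward stochastic
equations in \cite{EH}.

\subsection*{Organization of the paper}
Section~\ref{S2} contains the notation and the gradient estimate. We prove
Theorem~\ref{T.1} and Corollary~\ref{C.1} in Section~\ref{S3}, Theorem~\ref{T.2} in
Section~\ref{S4}, and Proposition~\ref{P.1} in Section~\ref{S5}.

\section{Preliminaries}\label{S2}

Unless stated otherwise, $C$ denotes constants depending only on $d$ and $\Lambda$. Let
$u^+(t,x):=u(t+\tau,x)$ and $\cE:=\{\pm e_1,\dots,\pm e_d\}$. For $e\in\cE$, put
\[
D_eu:=\frac{u(\cdot+he)-u}{h},\qquad Du:=(D_eu)_{e\in\cE},\qquad
\pi_{\pm e_i}:=\frac{\tau\Sigma_i^h}{2h^2}.
\]
By \eqref{mesh}, $\sum_e\pi_e\leq1/2$. Hence $Pu:=u+h\sum_e\pi_eD_eu$ is an averaging
operator, and $\tau\cL u=u^+-Pu$. For a scalar or vector function $w$, define
\[
Q(w)^2:=h^2\sum_e\pi_e|D_ew|^2,\qquad
\Gamma(w):=P|w|^2-|Pw|^2=Q(w)^2-|Pw-w|^2.
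\]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{var}
|Pw-w|^2\leq\tfrac12Q(w)^2\leq\Gamma(w).
\end{equation}
In particular, for scalar $u$,
\begin{equation}\label{var2}
\Gamma(u)\geq\tfrac14\tau\lambda^h|Du|^2\geq\tfrac12\tau\lambda^h|\nabla^hu|^2.
\end{equation}
If $f=f(t,x)$ satisfies $|f|\leq F$, then $P_f:=P+\tau f\cdot\nabla^h$ is also an
averaging operator, because $\pi_{\pm e_i}\pm\tau f_i/(2h)\geq0$. Therefore
\begin{equation}\label{mp}
\|u(t)\|\leq\|u(s)\|+\tau\sum_{s\leq r<t}\|(\cL u-f\cdot\nabla^hu)(r)\|.
\end{equation}

The next estimate does not involve the ratios between the coefficients $\Sigma_i^h$.

\begin{lemma}\label{L.grad}
Assume $F\geq1$. Let $(t_1,x_1)$ be a grid point, let $s\in\tau\mathbb N$ with
$0<s\leq\min\{1,t_1\}$, and suppose that $\lambda^h\geq\lambda_*>0$ on
$[t_1-s,t_1]\times B_{\sqrt s}(x_1)$. Then every bounded grid function $u$ satisfies
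\[
|\nabla^hu(t_1,x_1)|\leq\frac{C}{\sqrt{\lambda_*s}}
\Big(\|u(t_1-s)\|+s\max_{t_1-s\leq r<t_1}\|\cL u(r)\|\Big).
\]
\end{lemma}

\begin{proof}
Put $t_0=t_1-s$. Suppose first that $\cL u=0$ and $\|u(t_0)\|\leq1$, so that $|u|\leq1$
on $[t_0,t_1]$. Write $w=Du$, $G=|w|^2$, and $Q=Q(w)$. Since $G\leq8dh^{-2}\leq8d/\tau$
and $\lambda_*s\leq C$, we may assume that $\tau$ is small in terms of $d,\Lambda$. We
have
\begin{gather*}
D_eu^+=PD_eu+\frac\tau2\sum_i(D_e\Sigma_i^h)\,\Delta_i^hu(\cdot+he),\\
\Delta_i^hu(\cdot+he)=-D_{-e_i}D_{e_i}u+(D_{e_i}+D_{-e_i})D_eu.
\end{gather*}
By \eqref{sig} and $\nu_h\geq h^2$, we have $|D_e\Sigma_i^h|\leq C(\Sigma_i^h)^{1/2}$.
Thus $|w^+-Pw|\leq C\sqrt\tau\,Q$. With \eqref{var} and Young's inequality, this yields
\begin{equation}\label{G}
G^+\leq PG-\tfrac14Q^2+C\tau G,\qquad G^+\leq C(G+Q^2).
\end{equation}

Let $\eta=(1-|x-x_1|^2/s)_+$ and $\zeta=\lambda_*(t-t_0)\eta^2$. For a large constant
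$N$, call a point $(t,x)$ with $t_0\leq t<t_1$ \emph{interior} if $t-t_0\geq N\tau$ and
$\eta(x)\geq Nh/\sqrt s$. At an interior point,
\[
\zeta^+-\zeta\leq\min\Big\{\lambda_*\tau,\frac\zeta N\Big\},\quad
|\zeta-P\zeta|\leq C\lambda_*\tau,\quad
h|D_e\zeta|\leq C\min\Big\{h\sqrt{\lambda_*\zeta},\frac\zeta N\Big\}.
\]
We use these bounds in the identity
\[
\zeta^+G^+-P(\zeta G)=(\zeta^+-\zeta)G^++\zeta(G^+-PG)+(\zeta-P\zeta)G
-h^2\sum_e\pi_eD_e\zeta\,D_eG.
\]
Since $|D_eG|\leq2|w||D_ew|+h|D_ew|^2$, the last term is bounded in absolute value by
$C\sqrt{\lambda_*\tau G}\,\sqrt\zeta\,Q+C\zeta Q^2/N$. By \eqref{G},
\[
\zeta^+G^+-P(\zeta G)\leq C_1\lambda_*\tau G+\Big(\frac CN-\frac18\Big)\zeta Q^2
\leq C_1\lambda_*\tau G
\]
once $N$ is fixed large enough. On the other hand,
$(u^+)^2-P(u^2)\leq-\lambda_*\tau G/4$ by \eqref{var2}. So $W:=\zeta G+4C_1u^2$
satisfies $W^+\leq PW$ at interior points. At the other points, $\zeta^+\leq Ch^2$ and
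hence $W^+\leq C$. Induction in time gives $W\leq C$. At $(t_1,x_1)$ this is the desired
estimate.

In general we use Duhamel's formula. The source at time $t_1-k\tau$ contributes at most
$C\tau(\lambda_*k\tau)^{-1/2}\|\cL u(t_1-k\tau)\|$ to $|\nabla^hu(t_1,x_1)|$. For
$k\geq2$ this follows from the case just treated, and for $k=1$ from
$\lambda_*\tau\leq h^2$. It remains to sum over $1\leq k\leq s/\tau$.
\end{proof}

\section{Proof of Theorem \ref{T.1}}\label{S3}

\subsection{The upper bound}
In this subsection, $F>0$ is arbitrary. Let $\omega:=30\tau F^2/\lambda^h$, and define
the grid function $\Phi\geq1$ by
\[
\Phi^+=(1+\omega)P\Phi,\qquad\Phi(0,\cdot)=1.
\]

\begin{proposition}\label{P.up}
For every game in $\cG_F$ and every $n\geq1$,
\[
|V_n-V|^2\leq4\big(1+T(\Lambda^2+1)F^{-2}\big)\,2^{-n}\,\Phi.
\]
\end{proposition}

\begin{proof}
Since $u^+=Pu+\tau\cL u$, Young's inequality gives, for any $u$,
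\begin{equation}\label{sq}
(u^+)^2\leq(1+\omega)\Big(P(u^2)-\Gamma(u)+\frac{\tau\lambda^h}{30F^2}(\cL u)^2\Big).
\end{equation}
Let $\psi[u]\geq0$ solve $\psi^+=(1+\omega)(P\psi+\Gamma(u))$ with $\psi(0,\cdot)=0$.
For $u_n:=V_n-V$ and $n\geq1$,
\[
\cL u_n=H(t,x,\nabla^hV_{n-1})-H(t,x,\nabla^hV)+f_n\cdot\nabla^h(u_n-u_{n-1}).
\]
Hence $(\cL u_n)^2\leq F^2(3|\nabla^hu_n|^2+6|\nabla^hu_{n-1}|^2)$. By \eqref{var2} and
\eqref{sq},
\[
(u_n^+)^2\leq(1+\omega)\big(P(u_n^2)-\tfrac45\Gamma(u_n)+\tfrac25\Gamma(u_{n-1})\big).
\]
Induction in time gives $u_n^2+\frac45\psi[u_n]\leq\frac25\psi[u_{n-1}]$, and so
$u_n^2\leq\frac452^{-n}\psi[u_0]$.

If $u=V_0$ or $u=V$, then $(\cL u)^2\leq2+2F^2|\nabla^hu|^2$. Now \eqref{var2} and
\eqref{sq} give
\[
(u^+)^2\leq(1+\omega)\big(P(u^2)-\tfrac{13}{15}\Gamma(u)+\tau(\Lambda^2+1)F^{-2}\big).
\]
Thus $u^2+\frac{13}{15}\psi[u]\leq(1+t(\Lambda^2+1)F^{-2})\Phi$. We conclude by using
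$\psi[u_0]\leq2\psi[V_0]+2\psi[V]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.1}(a)]
We have $\log\Phi\leq30F^2\tau\sum_{t<T}1/\inf_x\lambda^h(t,x)$. The function
$(\inf_x\lambda^h)^{1/2}$ is $\Lambda$-Lipschitz in $t$, and
$\Lambda\tau\leq\sqrt{\nu_h}/4$ because $F\geq1$. So the Riemann sum is at most $25/16$
times the integral, and Proposition~\ref{P.up} applies.
\end{proof}

\subsection{A chain of relays}\label{S.chain}
Fix a smooth $\chi:\R^{1+d}\to[0,1]$ which is positive exactly on
$(-1,0)\times(1,2)^d$. Let $U(s,z)$ be the bounded solution of
\[
\partial_sU=\tfrac12\Delta U+\chi,\qquad U=0\quad\text{for }s\leq-1.
\]
For $s\leq5$, the function $U$ and its derivatives decay rapidly in $z$. The formula for
the heat kernel shows that there is $c_0=c_0(d)\in(0,1)$ such that, for each $i$,
\begin{equation}\label{U}
U\geq2c_0\ \text{ on }[-\tfrac12,0]\times[-1,1]^d,\qquad
\partial_{z_i}U\geq2\sqrt d\,c_0\ \text{ on }[1,4]\times[-4,0]^d.
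\end{equation}
Let $R$ be a large constant, depending only on $d,\Lambda$, and put
\[
F_0:=R^2,\qquad K:=c_0R/8\geq4.
\]
We assume $F\geq F_0$. Until the end of Subsection~\ref{S.rules}, the constants $C$ and
those in $O(\cdot)$ do not depend on $R$.

Take an interval $[\underline t,\overline t]\subset[0,T]$, a curve $\gamma$ on it with
$|\dot\gamma|\leq F/R^2$, and $\mu\in\{0,\nu_h\}$. Assume that
$\lambda(t,\gamma(t))+\mu>0$ for $t>\underline t$. Starting from $t_0=\overline t$,
define
\begin{gather*}
y_j=\gamma(t_j),\qquad a_{j,i}=\sigma_i(t_j,y_j)^2+\mu,\qquad\lambda_j=\min_ia_{j,i},\\
\theta_j=R^2\lambda_j/F^2,\qquad\ell_{j,i}=\sqrt{a_{j,i}\theta_j},\qquad
t_{j+1}=t_j-3\theta_j.
\end{gather*}
We continue as long as $t_{j+1}>\underline t$, and we call each such index $j$ a
\emph{relay}. Relay $0$ is the last one in time. Note that
\begin{equation}\label{scale}
\sqrt{\theta_j}\leq\frac{\sqrt{\lambda_j}}R\leq1,\qquad
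\min_i\ell_{j,i}=\sqrt{\lambda_j\theta_j}=\frac{F\theta_j}R.
\end{equation}
The coordinates of relay $j$ are
\[
s=\frac{t-t_j}{\theta_j},\qquad z_i=(-1)^j\,\frac{x_i-y_{j,i}}{\ell_{j,i}}.
\]
If $|s|\leq5$, then $|t-t_j|+|x-y_j|\leq C\sqrt{\theta_j}(1+|z|)$. As
$(\sigma_i^2+\mu)^{1/2}$ is $\Lambda$-Lipschitz, \eqref{scale} gives
\begin{equation}\label{freeze}
\Big|\frac{\sigma_i(t,x)^2+\mu}{a_{j,i}}-1\Big|\leq\frac CR(1+|z|)^2
\qquad\text{for }|s|\leq5.
\end{equation}
On $[t_{j+1},t_j]\cap[\underline t,\overline t]$, the curve $\gamma$ satisfies
$|z_i|\leq3/R$. Therefore $a_{j,i}$, $\theta_j$, and $\ell_{j,i}$ change by factors
$1+O(1/R)$ from one index to the next, and
\begin{equation}\label{count}
F^2\int_{\max\{t_{j+1},\underline t\}}^{t_j}\frac{dt}{\lambda(t,\gamma(t))+\mu}\leq6R^2.
\end{equation}
These facts also hold for the index at which the construction stops, if there is one.
They show that, if $\lambda(\underline t,\gamma(\underline t))+\mu=0$, then there are
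infinitely many relays, $t_j\downarrow\underline t$, and $\lambda_j\to0$. Otherwise
there are finitely many.

With a small constant $c_1=c_1(d)>0$, set
\[
M_j:=c_1\theta_0^2K^{-j},\qquad m_j:=M_j/\theta_j,\qquad S_j(t,x):=m_j\chi(s,z),
\]
where $(s,z)$ are the coordinates of relay $j$. Let $E_j$ be the closed box which
supports $S_j$. Its time interval is $[t_j-\theta_j,t_j]$, and these intervals are
disjoint. Let $m\geq0$ be the continuous function of $t$ which equals $m_j$ on the $j$th
interval, is affine between consecutive intervals, and is constant before and after the
chain. Finally, let
\[
S:=\sum_jS_j-\frac12\min\Big\{1,\dist\Big(\cdot,\bigcup_jE_j\Big)\Big\}.
\]
We have $\theta_j\geq2^{-j}\theta_0$ and $K\geq4$, so $m_j/\theta_j\leq c_1$. Also
$\ell_{j,i}\geq\theta_j$. Hence, for small $c_1$, the functions $m$ and $S$ are
$1$-Lipschitz and bounded by $1$.

We can now define the game. Let $A=\{0,1\}$, $B=\{-1,0,1\}$, $g=0$,
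$\xi=d^{-1/2}(1,\dots,1)$, and
\[
L(a,0)=0,\qquad L(0,\pm1)=\pm F\xi\cdot p-m(t),\qquad L(1,\pm1)=S(t,x).
\]
It belongs to $\cG_F$, and
\[
H(t,x,p)=\max\big\{0,\min\{F|\xi\cdot p|-m(t),\,S(t,x)\}\big\}.
\]
Since $H(t,x,0)=0$, we have $V=0$. Given a set $\cJ$ of relays, we take
$(\alpha_0,\beta_0)=(1,1)$ on $\bigcup_{j\in\cJ}E_j$ and $(\alpha_0,\beta_0)=(0,0)$
elsewhere. When $\mu=0$, none of these data depends on the mesh.

The following facts hold for all selections. At a grid point of $E_j$, we have
$0\leq S\leq m_j$ and $|c_n|\leq m_j$, and
\begin{equation}\label{switch}
\begin{aligned}
F|\xi\cdot\nabla^hV_n|<m_j&\implies(f_{n+1},c_{n+1})=(0,0),\\
F|\xi\cdot\nabla^hV_n|>2m_j&\implies(f_{n+1},c_{n+1})=(0,S_j).
\end{aligned}
\end{equation}
Outside the boxes, $S<0$ and so $(f_n,c_n)=(0,0)$. The only exception is the limit point
of an infinite chain. There $m=S=0$, so that $c_n=0$, which is all we use. Since
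$M_{i+1}\leq M_i/2$ and $m_{i+1}\leq m_i/2$, the estimate \eqref{mp} gives, for a relay
$j\geq1$ with $\tau\leq\theta_j$,
\begin{equation}\label{past}
\|V_n(t)\|\leq\sum_{i\geq j}m_i(\theta_i+\tau)\leq4M_j
\qquad\text{for all }n\geq0,\ t\leq t_{j-1}-\theta_{j-1}.
\end{equation}

\subsection{Switching rules}\label{S.rules}
We say that relay $j$ is \emph{off} at step $n$ if $(f_n,c_n)=(0,0)$ at all grid points
of $E_j$, and \emph{on} if $(f_n,c_n)=(0,S_j)$ at all of them. It may be neither. We
call it \emph{resolved} if $\nu_h-\mu\leq\lambda_j/R$. In that case $Fh\leq2\lambda_j$,
and so
\begin{equation}\label{fine}
\frac h{\ell_{j,i}}\leq\frac2R,\qquad
\frac\tau{\theta_j}\leq\frac{h^2}{\lambda_j\theta_j}\leq\frac4{R^2}.
\end{equation}

By \eqref{sig} and \eqref{scale}, $\lambda^h\geq\lambda_j/2$ within distance
$2\sqrt{\theta_j}$ of $E_j$. Thus Lemma~\ref{L.grad} gives, for a grid point
$(t,x)\in E_j$ and $r\in\tau\mathbb N\cap(0,\theta_j]$,
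\begin{equation}\label{grad}
F|\nabla^hu(t,x)|\leq\frac{CR}{\sqrt{\theta_jr}}
\Big(\|u(t-r)\|+r\max_{t-r\leq t'<t}\|\cL u(t')\|\Big).
\end{equation}

\begin{lemma}\label{L.bump}
Let relay $k$ be resolved, and let $\cL Y_k=S_k$, $Y_k(0,\cdot)=0$. Then
$Y_k\geq c_0M_k$ at some grid point with $t_k-\theta_k/2\leq t\leq t_k$. If $k\geq1$,
then also
\[
F|\xi\cdot\nabla^hY_k|\geq4m_{k-1}\qquad\text{on }E_{k-1}.
\]
\end{lemma}

\begin{proof}
Let $\widetilde U(t,x)=M_kU(s,z)$, in the coordinates of relay $k$. As this relay is
resolved, \eqref{freeze} remains true with $\Sigma_i^h$ in place of $\sigma_i^2+\mu$.
Taylor's formula, \eqref{fine}, and the decay of $U$ therefore give
\[
|\cL\widetilde U-S_k|\leq Cm_k/R\qquad\text{for }s\leq4\text{ and all }z.
\]
The left side vanishes for $s\leq-2$. By \eqref{mp}, $|Y_k-\widetilde U|\leq CM_k/R$ for
$s\leq4$. The first claim follows from \eqref{U} and \eqref{fine}.

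The signs in the coordinates of relays $k$ and $k-1$ are opposite. So the grid points of
$E_{k-1}$ and their spatial neighbors lie in $[1,4]\times[-4,0]^d$ in the coordinates of
relay $k$. By \eqref{U} and \eqref{scale},
\[
F|\xi\cdot\nabla^h\widetilde U|\geq\frac{2c_0FM_k}{\min_i\ell_{k,i}}=2c_0Rm_k
\qquad\text{on }E_{k-1}.
\]
By \eqref{grad} with $j=k-1$ and $r\geq\theta_{k-1}/2$, we have
$F|\nabla^h(Y_k-\widetilde U)|\leq Cm_k$ there. For large $R$, we obtain
$F|\xi\cdot\nabla^hY_k|\geq c_0Rm_k=8Km_k\geq4m_{k-1}$.
\end{proof}

Suppose that relay $0$ is resolved, and that it is on at step $n$. Then
$\cL(V_n-Y_0)=0$ for $t_1<t\leq t_0$, and $|V_n-Y_0|\leq4M_1=4M_0/K$ there by
\eqref{past}. Hence, for large $R$,
\begin{equation}\label{err}
\|V_n-V\|\geq c_0M_0/2.
\end{equation}

\begin{lemma}\label{L.rules}
There is an integer $q\geq1$, depending only on $d,\Lambda,R$, such that the following
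holds whenever relays $j$ and $j+1$ are resolved.
\begin{itemize}
\item[(i)] If $j$ and $j+1$ are off at step $n$, then $j$ is off at step $n+1$.
\item[(ii)] If $j$ is off and $j+1$ is on at step $n$, then $j$ is on at step $n+1$.
\item[(iii)] If $j+1$ is off at steps $n,\dots,n+q-1$, then $j$ is off at step $n+q$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a grid time $\hat t\in(t_{j+2},t_{j+1}-\theta_{j+1})$. For each $n$, let $W_n$
solve $\cL W_n=0$ with $W_n(\hat t)=V_n(\hat t)$. By \eqref{past}, $|W_n|\leq4M_{j+2}$;
if $j+2$ is not a relay, then $W_n=0$. By \eqref{grad} with $r\geq\theta_j/2$,
\begin{equation}\label{W}
F|\nabla^hW_n|\leq CRK^{-2}m_j\leq m_j/3\qquad\text{on }E_j
\end{equation}
for large $R$. In case (i), $V_n=W_n$ on $[\hat t,t_j]$. In case (ii),
$V_n=W_n+Y_{j+1}$ there. So (i) and (ii) follow from \eqref{switch}, \eqref{W}, and
Lemma~\ref{L.bump}.

For (iii), put $r_i=t_j-\theta_j+i\theta_j/q$. Let $0\leq i<q$, and suppose that
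$(f_{n+i},c_{n+i})=(0,0)$ on $E_j\cap\{t<r_i\}$. This is vacuous for $i=0$. Then
$Z:=V_{n+i}-W_{n+i}$ vanishes from $\hat t$ up to and including the first grid time
which is at least $r_i$. Let $X$ be the maximum of $F|\nabla^hZ|$ on the grid points of
$E_j\cap\{t\leq r_{i+1}\}$, or $0$ if there are none. For $\hat t\leq t<r_{i+1}$, the
function $\cL Z$ vanishes outside $E_j$, and $|\cL Z|\leq\frac43m_j+X$ by \eqref{W}. We
apply \eqref{grad} starting from that first grid time, so that $r\leq\theta_j/q$, and
get
\[
X\leq CRq^{-1/2}\big(\tfrac43m_j+X\big).
\]
Choose $q$ such that $CRq^{-1/2}\leq1/8$. Then $X\leq m_j/3$. By \eqref{W} and
\eqref{switch}, $(f_{n+i+1},c_{n+i+1})=(0,0)$ on $E_j\cap\{t\leq r_{i+1}\}$. Since
$r_q=t_j$, induction on $i$ proves (iii).
\end{proof}

\subsection{The lower bound}
From now on $R$ is fixed, so that it can be absorbed in the constants.

\begin{proof}[Proof of Theorem \ref{T.1}(b)]
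Take $[\underline t,\overline t]=[0,T]$ and $\mu=\nu_h$. There are finitely many relays,
and all are resolved. If $N_\gamma\geq24R^2$, then by \eqref{count} they are
$0,\dots,n$ with
\[
n\geq N_\gamma/(6R^2)-2\geq N_\gamma/(12R^2).
\]
Let $\cJ=\{n\}$. By Lemma~\ref{L.rules}(i) and induction on the step, each relay $j<n$
is off at steps $0,\dots,n-j-1$. By (ii) and downward induction on $j$, relay $j$ is on
at step $n-j$. So \eqref{err} holds, and
\[
M_0=c_1\theta_0^2\geq c_1\big(\lambda^h(T,\gamma(T))/F^2\big)^2.
\]
By \eqref{mp}, $\|V_0\|\leq2M_n=2K^{-n}M_0$. This proves the two inequalities. The last
claim follows from $C_h^*\geq2^n\|V_n-V\|^2$ and $\lambda^h\geq\nu_h$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C.1}]
The upper bounds follow from Theorem~\ref{T.1}(a). If $\inf\lambda=0$, choose
$(t_*,x_*)$ with $\lambda(t_*,x_*)\leq\nu_h$, and take $\gamma\equiv x_*$. Then
$\lambda^h(t,x_*)\leq(\sqrt{2\nu_h}+\Lambda|t-t_*|)^2$, so
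$N_\gamma\gtrsim\nu_h^{-1/2}$. If $\sigma$ is independent of $t$, then
$N_\gamma\geq F^2T/(2\nu_h)$. In (c), the infimum in $x$ is attained along
$\gamma\equiv0$, and
\[
\int_0^T\frac{dt}{\min\{1,t\}^{2k}+\nu_h}\asymp\nu_h^{-1+1/(2k)}.
\]
In each case $N_\gamma$ dominates $|\log\nu_h|$, and Theorem~\ref{T.1}(b) applies.
\end{proof}

\begin{remark}\label{R.lip}
The initial policy is taken to be Lipschitz in \cite{GTZ}. Our examples, including those
of the next section, can be put in that form. Add the interval $[2,3]$ to $B$, with
$L(a,b)=2-b$ for $b\in[2,3]$, and start from $\alpha_0=0$ and
$\beta_0=2+\sum_{j\in\cJ}S_j$. The action $b=2$ duplicates $b=0$, and the actions $b>2$
are never selected. Only the sign of $V_0$ changes, and this sign does not enter
\eqref{switch}.
\end{remark}

\section{Slow convergence for a single game}\label{S4}

We now use an infinite chain. The initial policy turns on a lacunary set of relays, each
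of which launches a front. By Lemma~\ref{L.rules}(iii), the disturbance behind one front
dies out before the next front arrives.

\begin{proof}[Proof of Theorem \ref{T.2}]
Take $\mu=0$. Let $\gamma$ be a Lipschitz curve on $[\underline t,\overline t]$ such
that $\lambda(t,\gamma(t))$ vanishes at $\underline t$ and is positive afterwards. For
instance, one can follow the segment from $(t_*,x_*)$ to $(t^*,x^*)$, starting at the
last zero of $\lambda$ on it. Let $F\geq F_0\max\{1,\sup|\dot\gamma|\}$. Consider the
game of Subsection~\ref{S.chain}, with
\[
\cJ=\{\varrho^k:k\geq1\},\qquad\varrho:=2q+2.
\]
For small $\nu_h$, let $J$ be the largest index such that relays $0,\dots,J$ are
resolved. Then $\lambda_{J+1}<R\nu_h$, and $J\to\infty$ as $\nu_h\to0$.

\smallskip
\emph{Step 1. Relay $0$ is on at every step $n\in\cJ$ with $n\leq J$.}
Let $n'=n/\varrho$. The relays strictly between $n'$ and $n$ are off at step $0$. By
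Lemma~\ref{L.rules}(i), a relay $j$ with $n'<j<n$ is off at steps $0,\dots,n-j-1$. We
claim that a relay $j\leq n'+1$ is off at all steps $i$ with
\[
q(n'+1-j)\leq i\leq n-j-1.
\]
We have just seen this for $j=n'+1$. If it holds for $j+1$, and $i$ is in the displayed
range, then relay $j+1$ is off at steps $i-q,\dots,i-1$. So relay $j$ is off at step $i$
by Lemma~\ref{L.rules}(iii), and the claim follows. The range is not empty, because
$q(n'+1)+1\leq\varrho n'=n$.

Thus every relay $j<n$ is off at step $n-j-1$. Relay $n$ is on at step $0$, so
Lemma~\ref{L.rules}(ii) shows that relay $j$ is on at step $n-j$. This proves Step~1.
By \eqref{err}, for small $\nu_h$ there is $n\geq J/\varrho$ with
$\|V_n-V\|\geq c_0M_0/2$. The number $M_0$ does not depend on the mesh.

\smallskip
\emph{Step 2. The number of resolved relays.}
By \eqref{count},
\begin{equation}\label{J}
6R^2(J+1)\geq F^2\int_{t_{J+1}}^{\overline t}\frac{dt}{\lambda(t,\gamma(t))}.
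\end{equation}
The function $\lambda(t,\gamma(t))^{1/2}$ is Lipschitz, it is less than $\sqrt{R\nu_h}$
at $t_{J+1}$, and $\overline t-t_{J+1}\geq3\theta_0$. Hence $J\gtrsim\nu_h^{-1/2}$. This
proves the first assertion.

If $\sigma$ is independent of $t$, we choose a different curve. Follow the segment from
$x^*$ towards $x_*$ up to the first zero of $\lambda$. For each integer $k\geq1$ with
$2^{-k}<\lambda(x^*)$, let $x^{(k)}$ be the first point of the segment at which
$\lambda=2^{-k}$. Starting at $\overline t=T$ and going backward in time, let $\gamma$
traverse this segment at constant speed, with total moving time $T/2$, and pause at each
$x^{(k)}$ for a time $T/(4k^2)$. The total time is less than $T$, so this is a curve of
the required kind.

Choose $k$ with $R\nu_h\leq2^{-k}<2R\nu_h$. During the pause at $x^{(k)}$ and at all
later times, $\lambda(\gamma(t))\geq2^{-k}>\lambda_{J+1}$. So the pause is contained in
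$[t_{J+1},T]$, and \eqref{J} gives
\[
J\gtrsim2^kk^{-2}\gtrsim\nu_h^{-1}|\log\nu_h|^{-2}.\qedhere
\]
\end{proof}

\section{Small drifts and one-player games}\label{S5}

\begin{proof}[Proof of Proposition \ref{P.1}(a)]
Here $1/\lambda^h$ is a regularized inverse-square potential, and we use the familiar
power supersolution for such potentials (cf.\ \cite{BG}). Let $\rho=|x'|^2+\nu_h$ and
$W=1+\rho^{-1/4}$. Then
\[
\Delta W=-\tfrac32\rho^{-5/4}+\tfrac54|x'|^2\rho^{-9/4}\leq-\tfrac14\rho^{-5/4}.
\]
The fourth derivatives of $W$ are bounded by $C\rho^{-9/4}$, and $h^2/\rho\leq h/F$. So,
for small $h$,
\[
PW-W\leq-\tfrac1{10}\tau\rho^{-5/4}.
\]
Since $F\leq1/30$, we have $\omega\leq\tau/(30\lambda^h)$. If $|x'|\leq1$, then
$\rho=\lambda^h\leq2$ and $W\leq3\rho^{-1/4}$. Hence $PW\leq(1-\omega)W$ and
$(1+\omega)PW\leq W$. If $|x'|>1$, then $\omega\leq\tau$ and
$(1+\omega)PW\leq(1+\tau)W$. It follows that $\Phi\leq e^TW\leq e^T(1+\nu_h^{-1/4})$,
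and Proposition~\ref{P.up} gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P.1}(b)]
We compare the error with the gain of one step by a change of measure, an idea used for
Markov decision processes in \cite{KL}. After a change of sign, we may assume that $B$
is a single point. Put
\[
u_n=V_n-V,\qquad w_n=V_n-V_{n+1},\qquad\rho_n=\cL V_n-H(t,x,\nabla^hV_n)\geq0.
\]
If $f_*$ is the drift of an optimal policy for $V$, then
\begin{equation}\label{one}
w_n^+=P_{f_{n+1}}w_n+\tau\rho_n,\qquad
P_{f_n}u_n\leq u_n^+\leq P_{f_*}u_n+\tau\rho_n.
\end{equation}
Together with \eqref{mp}, this gives $0\leq u_{n+1}\leq u_n\leq M:=2(1+T)$.

Each of $V_n$ and $V$ is the expected cost of a random walk with drift at most $F$. So
it differs from $g$ at time $t$ by at most $(1+F)t+\sqrt{d(\Lambda^2+1)t}$. Choose
$r\in(0,T/2]$ such that $u_n\leq\eps/2$ for all $t\leq2r$ and all $n$. For small $h$,
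there is a grid time $r'\in[r,2r]$. Let $\lambda_*=\inf_{t\geq r}\lambda>0$. For
$t\geq r'$, the weights of $P_{f_{n+1}}$ at the neighboring points are at least
$\tau\lambda_*/(2h^2)$. The Cauchy--Schwarz inequality therefore gives, for any
$\varphi$,
\[
(P_{f_*}\varphi)^2\leq\big(1+4\tau F^2/\lambda_*\big)P_{f_{n+1}}(\varphi^2).
\]
The function $\varphi=\max\{u_n-\eps/2,0\}$ vanishes at time $r'$, and
$\varphi^+\leq P_{f_*}\varphi+\tau\rho_n$ by \eqref{one}. As $0\leq\varphi\leq M$, we
get
\[
(\varphi^+)^2\leq\big(1+4\tau F^2/\lambda_*\big)P_{f_{n+1}}(\varphi^2)+2M\tau\rho_n.
\]
Comparison with the equation for $w_n$ yields
$\varphi^2\leq2Me^{4F^2T/\lambda_*}w_n$. We sum over $0\leq n<n_0$ and use the
monotonicity of $u_n$ to obtain
\[
n_0\max\{u_{n_0}-\eps/2,0\}^2\leq2M^2e^{4F^2T/\lambda_*}.
\]
The right side does not depend on the mesh, and the conclusion follows for large $n_0$.
\end{proof}

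\begin{thebibliography}{99}

\bibitem{BG} P. Baras and J. A. Goldstein, \emph{The heat equation with a singular
potential}, Trans. Amer. Math. Soc. 284 (1984), 121--139.

\bibitem{CK} N. Cho and Y. Kim, \emph{Policy iteration for stationary discounted
Hamilton--Jacobi--Bellman equations: a viscosity approach}, arXiv:2604.10191.

\bibitem{EH} N. El Karoui and S.-J. Huang, \emph{A general result of existence and
uniqueness of backward stochastic differential equations}, in Backward Stochastic
Differential Equations, Pitman Res. Notes Math. Ser. 364, Longman, 1997, 27--36.

\bibitem{GGKTZ} D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang,
\emph{Newton's method and policy iterations for viscous Hamilton--Jacobi equations},
arXiv:2611.15678.

\bibitem{GTZ} X. Guo, H. V. Tran, and Y. P. Zhang, \emph{Policy iteration for nonconvex
viscous Hamilton--Jacobi equations}, arXiv:2503.02159.

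\bibitem{Howard} R. A. Howard, \emph{Dynamic Programming and Markov Processes}, MIT
Press, 1960.

\bibitem{KL} S. Kakade and J. Langford, \emph{Approximately optimal approximate
reinforcement learning}, Proc. 19th International Conference on Machine Learning, 2002,
267--274.

\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka, and {\L}. Szpruch, \emph{Exponential
convergence and stability of Howard's policy improvement algorithm for controlled
diffusions}, SIAM J. Control Optim. 58 (2020), 1314--1340.

\bibitem{Krylov} N. V. Krylov, \emph{The rate of convergence of finite-difference
approximations for Bellman equations with Lipschitz coefficients}, Appl. Math. Optim. 52
(2005), 365--399.

\bibitem{PA} M. A. Pollatschek and B. Avi-Itzhak, \emph{Algorithms for stochastic games
with geometrical interpretation}, Management Sci. 15 (1969), 399--415.

\bibitem{SR} M. S. Santos and J. Rust, \emph{Convergence properties of policy
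iteration}, SIAM J. Control Optim. 42 (2004), 2094--2115.

\bibitem{TTZ} W. Tang, H. V. Tran, and Y. P. Zhang, \emph{Policy iteration for the
deterministic control problems -- a viscosity approach}, arXiv:2301.00419.

\bibitem{vdW} J. van der Wal, \emph{Discounted Markov games: generalized policy
iteration method}, J. Optim. Theory Appl. 25 (1978), 125--138.

\end{thebibliography}

\end{document}
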